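\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rms}[1]{\|#1\|_{\E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{Shuffle and Split: A Short Convergence Proof for Local SGD with Straggler-Tolerant Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
STSyn is a local stochastic gradient descent (local SGD) scheme in which the workers complete random and unequal numbers of updates per round. This paper gives a short, self-contained proof of its nonconvex convergence theorem, stated by Zhu, Zhang and Wang. The idea is to fix the numbers of updates, shuffle the datasets, and measure every error by one root-mean-square radius. The triangle inequality bounds that radius, and a single descent inequality does the rest. With one misprint corrected, the original bound follows for all of the original stepsizes, with an explicit value for its unspecified constant. For homogeneous data this value improves on the one in the original proof. For heterogeneous data and small stepsizes, the value in the original proof is shown to be false, and ours is asymptotically optimal within a factor of $12/5$. The argument also gives the convergence rate under exponential computing times, where the numbers of updates are unbounded.
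\end{abstract}

\begin{IEEEkeywords}
Local SGD, stragglers, client drift, nonconvex optimization
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} a model is trained on many machines, exchanging parameters after every gradient step is expensive. Local SGD lowers this cost by letting each worker take several steps before a parameter server (PS) averages the results \cite{mcmahan,stich}. If all workers must take the same number of steps, the slowest one sets the pace. The STSyn scheme of Zhu, Zhang and Wang \cite{stsyn} instead ends a round once $K$ workers have reached a quota, and it uses every update finished by then. The main theorem of \cite{stsyn} bounds the average squared gradient norm of this scheme on smooth nonconvex problems. Our aim is a simpler proof of that theorem.

\textbf{Analyses with Equal Numbers of Local Updates:} The usual argument estimates the linear and quadratic terms of the smoothness inequality separately. It then calls on a drift lemma, proved by unrolling a recursion for the squared distance between the local and global models \cite{scaffold,reddi,yang}. The proof in \cite{stsyn} follows the one in \cite{yang} and imports its drift lemma from \cite{reddi}.

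\textbf{Analyses with Random Participation:} Sampling the workers adds a heterogeneity term of first order in the stepsize \cite{scaffold,yang}, which \cite{fraboni} expresses through the covariances of the aggregation weights. Arbitrary participation is treated in \cite{wangji} by two nested recursions. The recent work \cite{abc} weakens the noise and heterogeneity assumptions, and has separate lemmas for the sampling error, the drift and the dissimilarity along trajectories. In these analyses all participating workers take the same number of steps.

\textbf{Analyses with Unequal Numbers of Local Updates:} Unequal workloads can bias the objective, and \cite{fednova,fedshuffle,favano} rescale the updates to prevent this. STSyn does not rescale, and relies on the workers being statistically alike. The proofs in \cite{fednova,fedshuffle} are the closest to ours in one respect: they avoid a recursion by bounding a sum of squared drifts in terms of itself.

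\subsection{Our Contributions}
\begin{itemize}
\item First, we prove the bound of \cite[Theorem 1]{stsyn}, with a misprint corrected, as a consequence of a sharper bound that holds for more stepsizes. The entire proof is Appendix A, and it imports no lemma.
\item Second, we make the constant $c$ of that theorem explicit. The original proof allows $c$ to approach $1/2$ as the stepsize tends to zero. We confirm this for homogeneous data. For heterogeneous data it is false, and we determine the best $c$ for small stepsizes up to an absolute factor.
\item Third, we prove the convergence rate of STSyn under exponential computing times without assuming a bound on the numbers of local updates.
\end{itemize}

Section II fixes the model and recalls the original statement. Section III explains the argument, Section IV states the results, and Section V closes the paper. The proofs are in the appendices.

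\textbf{Notations:} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For random vectors, $\rms{\bx}=(\E\|\bx\|^2)^{1/2}$, $\Cov(\bx,\by)=\E\langle\bx-\E\bx,\by-\E\by\rangle$ and $\Var\bx=\Cov(\bx,\bx)$. We call $\bx$ and $\by$ orthogonal if $\E\langle\bx,\by\rangle=0$.

\section{Problem Formulation}

\subsection{System Model}
There are $M\geq2$ workers with losses $F_m:\mathbb{R}^d\to\mathbb{R}$, and the objective is $F=\frac1M\sum_mF_m$. The initial point $\bw^0$ is fixed. In round $j$, worker $m$ starts at $\bw_m^{j,0}=\bw^j$ and completes $U_m^j\geq0$ updates
\begin{equation}
\bw_m^{j,u+1}=\bw_m^{j,u}-\frac{\alpha}{B}\sum_{b=1}^B\nabla F_m(\bw_m^{j,u};\xi_{m,b}^{j,u}),
\end{equation}
using independent samples from its own dataset. We call $U_1^j,\dots,U_M^j$ the \emph{counts}. If $S^j$ of them are positive, the PS sets
\begin{equation}
\bw^{j+1}=\frac1{S^j}\sum_{m:\,U_m^j\geq1}\bw_m^{j,U_m^j}.\label{average}
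\end{equation}
In STSyn, a round ends when $K$ workers have each finished at least $U$ updates, so $S^j\geq K$. The computing times of the updates are i.i.d.\ exponential variables, independent of the samples.

\subsection{Performance Metrics}
Convergence is measured by
\begin{equation}
G_J=\frac1J\sum_{j=0}^{J-1}\E\|\nabla F(\bw^j)\|^2 .
\end{equation}
We put $\Delta=F(\bw^0)-F^*$, where $F^*$ is a lower bound for $F$. For a single round, with the index $j$ dropped, let
\begin{equation}
n=\sum_mU_m,\quad t=\frac nS,\quad Q=\frac{M\sum_mU_m^2-n^2}{M-1}.
\end{equation}
Thus $Q\geq0$, with equality exactly when all counts agree. The law of the counts enters the bounds through
\begin{equation}
\bar U=\E[U_m],\quad \tau=\E[t],\quad V=\E[Q/S^2].
\end{equation}
Since $S\leq\min\{n,M\}$ and $\E[n]=M\bar U$, we have $\tau\geq\max\{1,\bar U\}$.

\subsection{Preliminaries}\label{prelim}
Write $H$ for the bound on the counts, called $U_{max}$ in \cite{stsyn}. Theorem 1 of that paper asserts that, if
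\begin{equation}
\alpha\leq\min\Big\{\frac{\bar U}{\sqrt{30}LH^2},\frac{K^2}{L\bar UM^2}\Big\},\label{oldstep}
\end{equation}
then, under Assumptions 1 and 2 below and for a constant $c$,
\begin{align}
G_J\leq\frac1c\bigg[&\frac{\Delta}{\alpha\bar UJ}+\frac{\alpha HL}{2KB\bar U}\sigma_L^2\notag\\
&+\frac{5\alpha^2H^3L^2}{2\bar U^2}(\sigma_L^2+6H\sigma_G^2)\bigg].\label{old}
\end{align}
Three points in this statement need care.

\textbf{The Initial Gap.} The printed bound has $F(\bw^J)-F^*$ in place of $\Delta$. This is a misprint: the telescoping sum in \cite{stsyn} gives $\Delta$, and the printed version fails on a quadratic (Section IV-B).

\textbf{The Bound on the Counts.} In \cite{stsyn}, $H$ is introduced as the largest count of the run, and is then used as a deterministic bound in both the stepsize rule and the proof. Theorem 1 below uses it in the same way. For $K=1$ one can take $H=U$. For $K\geq2$ the exponential model has unbounded counts. The theorem then applies if the counts are capped at $H$, or if all expectations are conditioned on no count exceeding $H$. Corollary 1 needs neither device.

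\textbf{The Constant.} The statement in \cite{stsyn} does not specify $c$. Its proof allows any $c$ in the stepsize-dependent range
\begin{equation}
0<c<\frac12-\frac{15\alpha^2L^2H^4}{\bar U^2}.\label{oldc}
\end{equation}
We prove that (\ref{old}) always holds for an explicit $c>0$, and that it can fail for values allowed by (\ref{oldc}).

\section{One Round as a Perturbed Mini-Batch Step}
The argument has two parts. The first is to \emph{shuffle}. Because the workers are alike, we may fix the counts and assign the datasets to them by a random permutation. All aggregation weights become constants. The difference between a local and the global gradient at $\bw^j$ becomes mean-zero noise, orthogonal to the sampling noise.

The second is to \emph{split}. Each mini-batch gradient is $\nabla F(\bw^j)$, plus these two noises, plus an error due to the worker having moved. Let $r$ be $L$ times the largest root-mean-square distance of a local iterate from $\bw^j$. This one number bounds the error in every mini-batch gradient, and hence the error in their average. It also bounds $L$ times the length of the server's step, since $\bw^{j+1}$ is an average of local iterates. The last observation disposes of the correlation between the noise and the later iterates, at a cost of order $r^2$ and with no loss in the leading variance term.

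\textit{Merits of the Argument:} The proof in \cite{stsyn} has 21 labelled steps in four chains, on top of the drift lemma of \cite{reddi}. Ours has a one-line bound for $r$ and one chain of three steps. It uses no recursion over local steps, no Young inequality, and no estimate of sampling error or dissimilarity along the trajectories. The second condition in (\ref{oldstep}) is not needed.

The ingredients have precedents. Bounding the drift in terms of itself is the idea of \cite{fednova,fedshuffle}, applied here to a maximum of norms rather than a sum of squares. The first two steps of our chain are the standard estimate for biased SGD \cite{biased}. The covariance identity for a random permutation is classical, and \cite{reshuffle} uses it for random reshuffling. What we add is their combination through the shuffle and the single radius $r$.

\section{Performance Analysis}

\subsection{Convergence Analysis}
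Assumptions 1 and 2 are those of \cite{stsyn}. We require the heterogeneity bound only on average over the workers.

\textbf{Assumption 1} (Noise and Heterogeneity) \textit{For all $\bw$ and $m$, $\E_\xi[\nabla F_m(\bw;\xi)]=\nabla F_m(\bw)$ and}
\begin{align}
\E_\xi\|\nabla F_m(\bw;\xi)-\nabla F_m(\bw)\|^2&\leq\sigma_L^2,\\
\frac1M\sum_{k=1}^M\|\nabla F_k(\bw)-\nabla F(\bw)\|^2&\leq\sigma_G^2.
\end{align}

\textbf{Assumption 2} (Smoothness) \textit{Every $\nabla F_m$ is $L$-Lipschitz, and $F\geq F^*$.}

\textbf{Assumption 3} (Symmetric Workers) \textit{The vectors $(U_1^j,\dots,U_M^j)$ are i.i.d.\ over rounds and independent of the samples. Their law is invariant under permutations of the workers, and $S^j\geq K\geq1$.}

Assumption 3 is no added restriction. It holds for STSyn, and it is preserved by the capping and the conditioning described in Section~\ref{prelim}, which act symmetrically and on each round separately.

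\textbf{Theorem 1:} \textit{Suppose that Assumptions 1--3 hold, that all counts are at most $H$, and that $0<\alpha\leq1/(5LH)$. Put $c_0=(1-5\alpha^2L^2H^2)/2\geq2/5$. Then for every $J\geq1$,}
\begin{align}
G_J\leq\frac1{c_0}\bigg[&\frac{\Delta}{\alpha\tau J}+\frac{\alpha L}{2}\Big(\frac{\sigma_L^2}{KB}+\frac{V\sigma_G^2}{\tau}\Big)\notag\\
&+\frac{5\alpha^2L^2H}{2}\Big(\frac{\sigma_L^2}{B}+H\sigma_G^2\Big)\bigg].\label{new}
\end{align}
\textit{Consequently, (\ref{old}) holds with $c=c_0$ if $V\sigma_G=0$, and otherwise with}
\begin{equation}
c=c_0\min\Big\{1,\frac{\alpha}{\alpha_0}\Big\},\qquad\alpha_0=\frac{V\bar U^2}{25\tau LH^4}.\label{newc}
\end{equation}

\begin{proof}
See Appendix A.
\end{proof}

Since $\bar U\leq H$, every stepsize allowed by (\ref{oldstep}) is covered, and $c_0$ exceeds every value in (\ref{oldc}). The whole range (\ref{oldc}) is therefore valid for homogeneous data, for equal counts, and for $\alpha\geq\alpha_0$. The constant (\ref{newc}) does not depend on $J$, $\Delta$, $B$, $\sigma_L$ or $\sigma_G$.

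The same argument handles unbounded counts.

\textbf{Corollary 1:} \textit{Run STSyn with exponential computing times and no cap, under Assumptions 1 and 2, with $\alpha=\sqrt K/(L\sqrt{\bar UJ})$. There are $C$ and $J_0$, depending only on $M$, $K$ and $U$, such that for $J\geq J_0$,}
\begin{equation}
G_J\leq\frac{3L\Delta+\frac{3\sigma_L^2}{2B}+12\sigma_G^2}{\sqrt{K\bar UJ}}+\frac CJ\Big(\frac{\sigma_L^2}{B}+\sigma_G^2\Big).\label{rate}
\end{equation}

\begin{proof}
See Appendix B.
\end{proof}

This is the rate $\mathcal{O}(1/\sqrt{KUJ}+1/J)$ of \cite[Corollary 1]{stsyn} when $\bar U\geq U$, as that paper presumes. In general $\bar U\geq KU/M$, so replacing $\bar U$ by $U$ costs at most a factor $\sqrt{M/K}$.

\textit{Remark:} Federated averaging with $U$ steps on $K$ workers, sampled uniformly without replacement, also satisfies Assumption 3. In that case $\tau=U$ and $V=U^2(M-K)/(K(M-1))$, and the term containing $V$ in (\ref{new}) has the form of the sampling term in \cite[Theorem 2]{yang}.

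\subsection{Tightness of the Constant}
The factor $\alpha/\alpha_0$ in (\ref{newc}) cannot be removed by any proof.

\textbf{Proposition 1:} \textit{Fix $L,\sigma_G>0$ and a law of the counts that satisfies Assumption 3, is bounded by $H$ and has $V>0$. There is a quadratic problem with exact gradients, satisfying Assumptions 1 and 2, for which}
\begin{equation}
\lim_{J\to\infty}G_J=(1+o(1))\frac{\alpha LV\sigma_G^2}{2\tau}\quad\text{as }\alpha\to0.\label{lower}
\end{equation}
\textit{Hence any $c$ for which (\ref{old}) holds for all $J$ and all admissible $\sigma_L$ satisfies $c\leq(6/5+o(1))\alpha/\alpha_0$.}

\begin{proof}
See Appendix C.
\end{proof}

As $c_0\to1/2$, the constant (\ref{newc}) is asymptotically within a factor $12/5$ of the best possible.

For a concrete case, run STSyn with $M=2$ and $K=U=1$. One random worker takes one step per round, so $H=1$ and $\bar U=1/2$. Appendix C gives $\lim_JG_J=\alpha L\sigma_G^2/(2-\alpha L)$, whereas (\ref{old}) bounds this limit by $60\alpha^2L^2\sigma_G^2/c$. The values $\alpha L=10^{-3}$ and $c=1/4$ satisfy (\ref{oldstep}) and (\ref{oldc}), yet the limit exceeds $5\cdot10^{-4}\sigma_G^2$ and the bound is $2.4\cdot10^{-4}\sigma_G^2$.

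The first-order term is lost at step $(b6)$ of \cite[Appendix A]{stsyn}, which drops the differences $\nabla F_m(\bw^j)-\nabla F(\bw^j)$. These sum to zero with equal weights, but not when weighted by unequal counts.

The same example with $\sigma_G=0$ and $\bw^0\neq\mathbf{0}$ shows that the misprint must be corrected. There $JG_J\geq L^2\|\bw^0\|^2$ for all $J$, while $F(\bw^J)-F^*\to0$ for $F^*=\min F$.

\section{Conclusion}
After the datasets are shuffled, a round of STSyn is a mini-batch SGD step with an error controlled by one radius. This gives a short proof of the convergence theorem, corrects its constant for heterogeneous data, and extends to unbounded counts. The symmetry of the workers is essential to the shuffle. When some workers are persistently slower, plain averaging targets a reweighted objective \cite{fednova}, and an equally short treatment of that case would be of interest.

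\onecolumn
\appendices

\section{Proof of Theorem 1}
Condition on $\bw=\bw^j$, drop the index $j$, and write $\bw^+=\bw^{j+1}$, $\bg=\nabla F(\bw)$ and $\sigma^2=\sigma_L^2/B$. Draw an independent uniform permutation $\pi$, and let worker $m$ perform its $U_m$ updates on the dataset of worker $\pi(m)$, with loss $f_m=F_{\pi(m)}$. By Assumption 3, this does not change the law of $\bw^+$. Now condition on the counts too, so that only $\pi$ and the samples are random, and set
\[
r=L\max_{m,\;0\leq u\leq U_m}\rms{\bw_m^u-\bw}.
\]
This is finite, since each update preserves square integrability.

\textbf{The Split.} The mini-batch gradient computed at $\bw_m^u$ equals
\begin{equation}
\bg+\bdel_m+\bnu_m^u+\be_m^u,\qquad\bdel_m=\nabla f_m(\bw)-\bg,\qquad\be_m^u=\nabla f_m(\bw_m^u)-\nabla f_m(\bw),\label{split}
\end{equation}
where $\bnu_m^u$ is the sampling noise. Smoothness gives $\rms{\be_m^u}\leq r$. Each $\bnu_m^u$ satisfies $\rms{\bnu_m^u}\leq\sigma$ and has mean zero given $\pi$ and all earlier samples, so these noises are orthogonal to one another, to $\bg$ and to every $\bdel_k$. The $\bdel_m$ have mean zero and a common norm $\zeta=\rms{\bdel_m}\leq\sigma_G$. They sum to zero, so symmetry gives $\E\langle\bdel_m,\bdel_k\rangle=-\zeta^2/(M-1)$ for $m\neq k$. Hence
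\begin{equation}
\E\Big\|\sum_mU_m\bdel_m\Big\|^2=Q\zeta^2.\label{perm}
\end{equation}

\textbf{The Radius.} Sum (\ref{split}) over the first $u\leq U_m\leq H$ updates of one worker. By orthogonality, the first three terms contribute a vector of squared norm at most $R^2=H^2(\|\bg\|^2+\sigma_G^2)+H\sigma^2$. The triangle inequality and $\alpha LH\leq1/5$ give
\begin{equation}
r\leq\alpha L(R+Hr),\qquad\text{so}\qquad r\leq\tfrac54\alpha LR\quad\text{and}\quad3r^2\leq5\alpha^2L^2R^2.\label{radius}
\end{equation}

\textbf{The Descent.} By (\ref{average}), $\bw^+=\bw-\eta\bd$, where $\eta=\alpha t$ and $\bd$ is the mean of all $n$ vectors (\ref{split}). Write $\bd=\bx+\be$, where $\be$ is the mean of the $\be_m^u$. Then
\begin{equation}
\E\bx=\bg,\qquad\Var\bx\leq\frac{n\sigma^2+Q\sigma_G^2}{n^2},\qquad\rms{\be}\leq r,\qquad L\eta\rms{\bd}\leq r.\label{facts}
\end{equation}
The variance bound uses orthogonality and (\ref{perm}). The last bound holds because $\bw^+$ is an average of local iterates. Therefore
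\begin{align}
\E F(\bw^+)-F(\bw)
&\overset{(a1)}{\leq}-\eta\langle\bg,\E\bd\rangle+\frac{L\eta^2}{2}\big(\|\E\bd\|^2+\Var\bd\big)\notag\\
&\overset{(a2)}{\leq}\frac\eta2\big(\|\E\bd-\bg\|^2-\|\bg\|^2\big)+\frac{L\eta^2}{2}\Var\bd\notag\\
&\overset{(a3)}{\leq}\frac{\alpha t}{2}\big(3r^2-\|\bg\|^2\big)+\frac{\alpha^2L}{2}\Big(\frac{t\sigma^2}{K}+\frac{Q\sigma_G^2}{S^2}\Big),\label{descent}
\end{align}
where $(a1)$ is the $L$-smoothness of $F$; $(a2)$ uses $L\eta\leq\alpha LH\leq1$ and completes the square; and $(a3)$ uses (\ref{facts}), $S\geq K$ and the two bounds
\[
\|\E\bd-\bg\|=\|\E\be\|\leq r,\qquad\Var\bd-\Var\bx=2\Cov(\bd,\be)-\Var\be\leq2\rms{\bd}\rms{\be}\leq\frac{2r^2}{L\eta}.
\]
Insert (\ref{radius}) into (\ref{descent}), and average over the counts and over $\bw^j$, which are independent:
\[
\E F(\bw^{j+1})-\E F(\bw^j)\leq\alpha\tau\bigg[-c_0\E\|\nabla F(\bw^j)\|^2+\frac{\alpha L}{2}\Big(\frac{\sigma^2}{K}+\frac{V\sigma_G^2}{\tau}\Big)+\frac{5\alpha^2L^2H}{2}(\sigma^2+H\sigma_G^2)\bigg].
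\]
Summing over $j<J$ and using $F\geq F^*$ proves (\ref{new}).

\textbf{The Constant.} Recall that $\bar U\leq\tau$, $\bar U\leq H$ and $B\geq1$. Each term without $\sigma_G$ in the bracket of (\ref{new}) is therefore at most its counterpart in (\ref{old}). Put $D=\alpha^2L^2H^4\sigma_G^2/\bar U^2$. The terms with $\sigma_G$ total at most $(\frac52+\frac{25\alpha_0}{2\alpha})D$ in (\ref{new}), and exactly $15D$ in (\ref{old}). So the bracket of (\ref{new}) is at most $\max\{1,\alpha_0/\alpha\}$ times that of (\ref{old}), and the factor is not needed if $V\sigma_G=0$. \hfill$\square$

\section{Proof of Corollary 1}
\textbf{Removing the Bound on the Counts.} Repeat Appendix A with $H$ equal to the largest count of the current round. The derivation of (\ref{radius}) and (\ref{descent}) used the stepsize condition in two places.

The first was (\ref{radius}). For any $\alpha$, the same triangle inequality shows that $r_u=L\rms{\bw_m^u-\bw}$ satisfies $r_u\leq\alpha L(R+\sum_{i<u}r_i)$. Induction gives $r_u\leq\alpha LR(1+\alpha L)^u$, so $r\leq\alpha LRe^{\alpha LH}$.

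The second was $L\eta\leq1$ in $(a2)$. If $L\eta>1$, then by (\ref{facts}) the right side of $(a1)$ is at most
\[
-\eta\|\bg\|^2+\eta\|\bg\|r+\frac{r^2}{2L}\leq\frac\eta2\big(2r^2-\|\bg\|^2\big),
\]
so (\ref{descent}) still holds.

Put $A=\E[tH^2e^{2\alpha LH}]/\tau$ and note that $R^2\leq H^2(\|\bg\|^2+\sigma^2+\sigma_G^2)$. Suppose $9\alpha^2L^2A\leq1$. After averaging (\ref{descent}) over the counts, the coefficient of $\|\bg\|^2$ is at most $-\alpha\tau/3$. Since $F\geq F^*$, induction on $j$ shows that $\E F(\bw^j)$ and $\E\|\nabla F(\bw^j)\|^2$ are finite, and summing gives
\begin{equation}
G_J\leq\frac{3\Delta}{\alpha\tau J}+\frac{3\alpha L}{2}\Big(\frac{\sigma^2}{K}+\frac{V\sigma_G^2}{\tau}\Big)+\frac92\alpha^2L^2A(\sigma^2+\sigma_G^2).\label{general}
\end{equation}

\textbf{Bounding $A$.} The workers finish updates according to independent Poisson processes of equal rate. The worker labels of the successive updates in a round are thus i.i.d.\ and uniform, and $n$ is the stopping time at which $K$ labels have each appeared at least $U$ times. Every block of $KU$ labels has a fixed positive probability of containing $U$ copies of each of $1,\dots,K$, so $n$ has a geometric tail. As $t\leq H\leq n$, it follows that $A$ stays bounded as $\alpha L\to0$, with a bound depending only on $M$, $K$ and $U$.

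\textbf{Bounding $V$.} Let $Q_i$ and $S_i$ be the values of $Q$ and $S$ after $i$ updates, and put $Z_i=\max\{S_i,K\}$. Then $Q_i$ is $M/(M-1)$ times the squared norm of the centered count vector. That vector has independent mean-zero increments of squared norm $1-1/M$, so $Q_i-i$ is a martingale. Since $Z_i$ is nondecreasing, $Q_i/Z_i^2-\sum_{k<i}Z_k^{-2}$ is a supermartingale. Also $Z_n=S$. Optional stopping at $\min\{n,i\}$ and Fatou's lemma give
\[
V\leq\E\sum_{i=0}^{n-1}\frac1{Z_i^2}\overset{(b1)}{\leq}\frac{2\E[n]}{KM}+2\sum_{s\geq0}\frac1{\max\{s,K\}^2}\overset{(b2)}{\leq}\frac{2\bar U+6}{K}\leq\frac{8\tau}{K}.
\]
In $(b1)$, the indices with $S_i\geq M/2$ have $Z_i^2\geq KM/2$, and for each $s<M/2$ the expected number of indices with $S_i=s$ is at most $M/(M-s)\leq2$. In $(b2)$, the series is at most $(K+1)/K^2+1/K\leq3/K$.

Substituting these bounds, $\tau\geq\bar U$ and $\alpha L=\sqrt{K/(\bar UJ)}$ into (\ref{general}) proves (\ref{rate}) for all large $J$. \hfill$\square$

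\section{Proof of Proposition 1}
Let $\ba_1,\dots,\ba_M$ be equally spaced on the circle of radius $\sigma_G/L$ about the origin of $\mathbb{R}^2$, and let $F_m(\bw)=\frac L2\|\bw-\ba_m\|^2$, with exact gradients. Then $\sum_m\ba_m=\mathbf{0}$, $\nabla F(\bw)=L\bw$ and $\|\nabla F_m-\nabla F\|=\sigma_G$ for every $m$. Assumptions 1 and 2 hold with any $\sigma_L\geq0$. For $0<\alpha L<1$, one round is
\[
\bw^+=(1-P)\bw+\sum_mp_m\ba_m,\qquad p_m=\frac{1-(1-\alpha L)^{U_m}}{S},\qquad P=\sum_mp_m\in(0,1).
\]
By symmetry, $\E[(1-P)p_m]$ does not depend on $m$, so the cross term in $\E\|\bw^+\|^2$ vanishes. Thus $\E\|\bw^{j+1}\|^2=\E[(1-P)^2]\,\E\|\bw^j\|^2+\E\|\sum_mp_m\ba_m\|^2$, and
\[
\lim_{J\to\infty}G_J=\frac{L^2\,\E\|\sum_mp_m\ba_m\|^2}{\E[P(2-P)]}.
\]
For $M=2$ and $K=U=1$ we have $P=\alpha L$, and this limit equals $\alpha L\sigma_G^2/(2-\alpha L)$.

In general the counts are bounded, so $p_m=\alpha LU_m/S+\mathcal{O}(\alpha^2)$ uniformly. The denominator is then $2\alpha L\tau+\mathcal{O}(\alpha^2)$. By (\ref{perm}) with $\bdel_m=-L\ba_{\pi(m)}$, the numerator is $\alpha^2L^2V\sigma_G^2+\mathcal{O}(\alpha^3)$. This proves (\ref{lower}).

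Finally, letting $J\to\infty$ and $\sigma_L\to0$ in (\ref{old}) gives $c\lim_JG_J\leq15\alpha^2L^2H^4\sigma_G^2/\bar U^2$. Together with (\ref{lower}), this yields
\[
c\leq(30+o(1))\frac{\alpha L\tau H^4}{V\bar U^2}=\Big(\frac65+o(1)\Big)\frac{\alpha}{\alpha_0}.
\]
\hfill$\square$

\end{document}
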